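# A Dichotomy and Optimal Sketch Sizes for Estimating Set-Expression Cardinalities from Sampled Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching saves memory and sampling saves time. Cohen, Katzir and Yehezkel proposed combining them to estimate the cardinality of any set expression, over any number of streams, in constant memory. We determine when this is possible with a worst-case guarantee.

Call a stream *critical* for an element if removing the element from that stream changes whether it belongs to the expression. A family of expressions has sketches of bounded size if and only if the number of simultaneously critical streams is bounded. When it is bounded, one algorithm works at every sampling rate $p>0$. When it is not, no algorithm works at any rate $p<1$.

We also find the optimal size for expression trees, in which unions, intersections and differences are nested arbitrarily and each stream appears once. For every family of trees, the size is either infinite or $\exp(\Theta(p^{-d}))$, for an integer $d$ determined by the shapes of the trees. Every positive integer occurs.

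## 1 Introduction

Suppose that a database holds many long tables, and that its query optimizer needs the number of distinct keys in a set expression over them. For example, let $A_i$ list the customers who ordered from store $i$, and let $B_i$ list those who paid there. Two natural queries are

$$(A_1\cap B_1)\cup\dots\cup(A_m\cap B_m)\qquad\text{and}\qquad (A_1\setminus B_1)\cup\dots\cup(A_m\setminus B_m).$$

If every row is read, the two are equally easy. A fixed-size hash-based sketch of each table estimates both, for every $m$, to within a small fraction of the number of customers.

Reading every row may be too slow. The MTS sketch of Cohen, Katzir and Yehezkel [3] is therefore built from a random sample of each stream, and it aims to handle all expressions with constant memory. Its analysis uses the Good–Turing estimate of the unseen probability mass as an estimate of the fraction of unseen distinct elements. These quantities differ when frequencies are skewed, so the analysis gives no worst-case guarantee. This leaves open which expressions can be handled, and at what cost.

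This paper gives a complete answer to the first question. It answers the second, up to a constant factor in the exponent, for all families of expression trees. These include the expressions $A_1\star A_2\star\dots\star A_k$ of [3] under every placement of parentheses. Table 1 gives examples. The first query above can be estimated at any sampling rate with sketches whose size does not depend on $m$. The second cannot, even if 99% of the rows are sampled.

| family (all $m$) | critical streams | optimal size at rate $p$ |
|---|---|---|
| $A_1\cup\dots\cup A_m$ | 1 | $\exp(\Theta(p^{-1}))$ |
| $(\bigcup_i A_i)\cap(\bigcup_i B_i)$ | 2 | $\exp(\Theta(p^{-1}))$ |
| $\bigcup_i (A_i\cap B_i)$ | 2 | $\exp(\Theta(p^{-2}))$ |
| $\bigcup_i (A_i\cap B_i\cap C_i)$ | 3 | $\exp(\Theta(p^{-3}))$ |
| $\bigcup_i (A_i\setminus B_i)$ | unbounded | infinite |

*Table 1: Examples of the classification.*

The algorithm thins the sample further and evaluates the expression at several rates below $p$. It then extrapolates the resulting curve. The main step of the analysis shows that few critical streams force this curve to be bounded in a sector of the complex plane, whatever the number of streams. The angle of the sector determines the cost.

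Section 2 reviews earlier work. Section 3 defines the problem and the parameters. Section 4 describes the sketch and the algorithms. Section 5 states the classification, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

Without sampling, coordinated hash-based sketches estimate every set expression with an error proportional to the size of the union [1, 7]. We use the same error scale.

For one sampled stream, Charikar et al. [2] proved that a small relative error is impossible in general. McGregor et al. [11] studied small-space algorithms on sampled streams. Valiant and Valiant [16] showed that $\Theta(n/\log n)$ samples are necessary and sufficient for additive error $\varepsilon n$ in support size, and Wu and Yang [17] found the dependence on $\varepsilon$. Polyanskiy and Wu [14] treated distinct elements under Bernoulli sampling by complex-analytic methods.

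The closest results for many streams concern unions. Raghunathan, Valiant and Zou [15] estimate the number of unseen elements across several populations, with accuracy independent of the number of populations. In lossy population recovery [12, 13, 5], the central task is to estimate the probability of the all-zero string after erasures. The methods also apply to one-sided erasures [6], and in our terms this task is the union of streams without repetitions. These results correspond to the first row of Table 1. We know of no earlier criterion for general expressions.

Several of our tools are borrowed.

- Adding noise in order to extrapolate it away is the SIMEX idea of Cook and Stefanski [4]. The use of bounded analytic functions follows [12, 13, 14].
- Our lower bounds use moment matching, as in [17]. The step that bounds sketch size is an information argument in the spirit of lower bounds for estimating correlations [8].
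- The parameters $b$ and $\tau$ below are the monotone block sensitivity and the fractional hitting set complexity of Knop et al. [10], with 0 and 1 exchanged. The first half of Lemma 3 is their Lemma 3.2, which we reprove with a constant. Its second half ends with a count of small blocks in the spirit of Kenyon and Kutin [9].

## 3 Preliminaries: Critical Streams and Sampling Curves

### 3.1 The Estimation Problem

Let $A_1,\dots,A_k$ be streams. An element $v$ appears $f_j(v)\ge0$ times in $A_j$, and its *pattern* is $x(v)=\{j:f_j(v)\geq1\}$. A set expression is a nonconstant function $F:2^{[k]}\to\{0,1\}$ with $F(\emptyset)=0$. Its cardinality is $N=\sum_vF(x(v))$. Frequencies and orders are arbitrary, and an upper bound $n$ on the number of distinct elements is given.

Each occurrence is sampled independently with probability $p\in(0,1)$. A *scheme* maps each sampled stream to a sketch, using shared randomness, and computes $\widehat N$ from the sketches. On every input it must satisfy $|\widehat N-N|\le\varepsilon n$ with probability at least $2/3$. Throughout, $0<\varepsilon\le1/10$.

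Let $M_\varepsilon(F,p)$ be the least positive integer $M$ such that, for every $n\ge M$, some scheme uses at most $M$ bits per stream. For a family $\mathcal F$, possibly with unbounded $k$, put $M_\varepsilon(\mathcal F,p)=\sup_{F\in\mathcal F}M_\varepsilon(F,p)$.

### 3.2 Critical Streams

A set $C\subseteq x$ is *critical at $x$* if $F(x\setminus C)\ne F(x)$. A stream $j$ is critical if $\{j\}$ is. We use three parameters.

- $s(F)$ is the largest number of critical streams at any pattern.
- $b(F)$ is the largest number of disjoint critical sets at any pattern.
- $\tau(F)$ is the least $\tau$ such that every pattern has nonnegative weights on its streams, of total at most $\tau$, giving each critical set weight at least 1.

Clearly $1\le s\le b\le\tau$. We put $s(\mathcal F)=\sup_{F\in\mathcal F} s(F)$. If $F$ is *monotone*, that is, written with $\cup$ and $\cap$ only, then all three parameters equal the largest size of a minimal true pattern.

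Suppose that a random set $R$ contains each stream with probability at most $\eta$. Markov's inequality, applied to the weight of $R\cap x$, gives

$$\Pr\big(F(x\setminus R)\ne F(x)\big)\le\tau\eta. \tag{1}$$

A *restriction* of $F$ fixes some streams to be present or absent for all elements. Restriction and complementation do not increase $s$.

### 3.3 Sampling Curves

Give every occurrence of an element an independent exponential clock of rate 1. Let $Y_t$ be the set of streams in which one of its clocks has rung by time $t$. The element's *sampling curve* is the entire function

$$h(t)=\mathbb E[F(Y_t)]=\sum_{y\subseteq[k]}F(y)\prod_{j\in y}(1-e^{-f_jt})\prod_{j\notin y}e^{-f_jt}.$$

If $x$ is the element's pattern, then (1) gives

$$|h(T)-F(x)|\le\varepsilon/4\qquad\text{for }T=\ln(4\tau/\varepsilon). \tag{2}$$

For a real $a\ge1$ and an integer $\beta\ge1$, we call $h$ *$(a,\beta)$-tame* if

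$$|h(t)|\le\left(\frac{2}{\cos(a\arg t)}\right)^{\beta}\qquad\text{whenever }|\arg t|<\frac{\pi}{2a}.$$

## 4 Streaming Algorithms for Set-Expression Cardinality Estimation

### 4.1 The Extrapolation Weights

The sample lets us simulate $Y_t$ only for small $t$. The following procedure expresses $h(T)$ through such values, simultaneously for all tame curves.

**Procedure 1 (times and weights, given $a,\beta,\varepsilon$ and $0<t_0\le T$)**

1. Set $\omega_0=\frac12(t_0/T)^a$ and $L=\lceil(\beta\ln4+\ln(4/\varepsilon))/\omega_0\rceil$.
2. For $1\le l\le L$, set $\omega_l=\frac{\omega_0}{2}(1+l/L)$ and $z_l=2\omega_l/(1+\omega_l)$.
3. With $\Pi(\omega)=\prod_{l=1}^L\frac{\omega-\omega_l}{\omega+\omega_l}$, return
$$t_l=Tz_l^{1/a},\qquad w_l=\frac{2\,\Pi(1)\,z_l^{\beta}}{(1-\omega_l^2)\,\Pi'(\omega_l)}.$$

### 4.2 Cardinality Estimation of Any Set Expression

Run Procedure 1 with $t_0=p$, and let $u=\lceil16\cdot22^{2L}/\varepsilon^2\rceil$. Assume $n\geq u$. A shared random hash function retains each element with probability $u/n$, and sends each retained element to a uniformly random one of $10u^2$ cells. The sketch of a stream has $L$ bits per cell, initially zero.

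**Algorithm 1 (estimating the cardinality of $F$)**

- (a) Keep each sampled occurrence of a retained element with probability $(1-e^{-p})/p$. Draw its clock conditioned on ringing by time $t_0$.
- (b) In the element's cell, set bit $l$ for every $l$ such that the clock rings by time $t_l$.
- (c) Let $Y(e,l)$ be the set of streams whose sketch has bit $l$ set in cell $e$. Return
$$\widehat N=\frac nu\sum_e\sum_{l=1}^Lw_l\,F(Y(e,l)).$$

The algorithm makes one pass, and its sketches merge by bitwise OR. They depend on $F$ only through $a$, $\beta$ and $T$, so the same sketches serve a whole family of queries.

### 4.3 Cardinality Estimation of Monotone Expressions

A variant is cheaper when $F$ is monotone and $s(F)\le d$. Define $G(y^1,\dots,y^d)=1$ if some minimal true pattern $\{j_1<\dots<j_r\}$ of $F$ has $j_i\in y^i$ for all $i\le r$. Otherwise $G=0$.

**Algorithm 2 (estimating the cardinality of a monotone $F$)**

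Run Algorithm 1 with $t_0=p/d$ and with $d$ independent clocks per occurrence. In step (a), condition on at least one clock ringing by $t_0$. Keep separate bits for each clock, and evaluate $G$ in place of $F$.

## 5 The Optimal Sketch Size

Our first theorem covers all set expressions.

**Theorem 1 (dichotomy).** *Let $\mathcal F$ be any family of set expressions.*

- *If $s(\mathcal F)<\infty$, then $M_\varepsilon(\mathcal F,p)<\infty$ for all $p$ and $\varepsilon$.*
- *If $s(\mathcal F)=\infty$, then $M_\varepsilon(\mathcal F,p)=\infty$ for all $p$ and $\varepsilon$.*

*More precisely, every $F$ satisfies $\tau\le8(5s)^{8s+2}$ and*

$$\frac{p(1-p)}{24s^2}\,2^{\lfloor((1-p)s/1024)^{1/3}\rfloor}\ \le\ M_\varepsilon(F,p)\ \le\ \exp\left(O\left(\ln\frac1\varepsilon\cdot\Big(\frac{\ln(4\tau/\varepsilon)}{p}\Big)^{2\pi\tau}\right)\right).$$

An *expression tree* is a binary tree with distinct streams at its leaves and one of $\cup,\cap,\setminus$ at each internal node. Let $U_{m,d}$ be the union of $m$ intersections of $d$ streams each, with all $md$ streams distinct.

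Let $s(\mathcal F)<\infty$. The *order* of $\mathcal F$ is the largest $d$ such that, for every $m$, some member of $\mathcal F$ restricts to $U_{m,d}$ or to its complement. If there is no such $d$, the order is 1. The order is at most $s(\mathcal F)$, and the family $\{U_{m,d}\}_{m\geq 1}$ has order $d$.

**Theorem 2 (the exact exponent).** *Let $\mathcal F$ be a nonempty family of expression trees with $s(\mathcal F)<\infty$ and order $d$. As $p\to0$,*

$$M_\varepsilon(\mathcal F,p)=\exp\big(\Theta(p^{-d})\big),$$

*and Algorithm 1 attains this bound. With unlimited memory, the least sampling rate that suffices for $n$ elements is $\Theta((\log n)^{-1/d})$. The constants depend only on $\mathcal F$ and $\varepsilon$.*

The familiar rate $1/\log n$ for a single stream is thus the first level of an infinite hierarchy.

The last theorem allows streams to repeat in the expression. It also shows that doubly exponential dependence on $\tau$ in Theorem 1 is unavoidable.

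**Theorem 3 (monotone expressions).** *Let $\mathcal M_d$ consist of all monotone $F$ with $s(F)\le d$. If $p\le1/4$ and $(2p)^{-d}$ exceeds an absolute constant, then*

$$\Omega\big((2p)^{-d}\big)\ \le\ \ln M_\varepsilon(\mathcal M_d,p)\ \le\ O\left(\ln\frac1\varepsilon\cdot\Big(\frac{d\ln(4d/\varepsilon)}p\Big)^{d}\right).$$

The quantity $M_\varepsilon$ combines two resources, sketch size and number of elements. Our proofs bound each separately. The lower bounds on the number of elements hold with unlimited memory. The lower bounds on sketch size hold however large $n$ is. The one exception is order 1 in Theorem 2, where in general we bound only the number of elements.

## 6 Conclusions

Constant memory and sampling can be combined exactly for those families of set expressions that have boundedly many critical streams. For expression trees, the cost is governed by a single integer. Our constants are large, and we make no claim about practical performance.

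Two questions remain open. We do not know whether the order gives the exact exponent for every family in which streams may repeat. We also do not know whether $\tau$ is bounded by a polynomial in $s$.

## Appendix

Section A reduces the upper bounds to tameness. Sections B–D prove tameness. Section E proves the lower bounds and completes the theorems.

### A. Cardinality Estimation from Tame Curves

**Lemma 1.** *The output of Procedure 1 satisfies $0<t_l\le t_0$ and $\sum_l|w_l|\le22^L$. Every $(a,\beta)$-tame $h$ satisfies $|h(T)-\sum_lw_lh(t_l)|\le\varepsilon/4$.*

**Proof.** Since $z_l\le2\omega_0\le1$, we have $t_l\le t_0$.

The map $z=2\omega/(1+\omega)$ takes the right half-plane onto the disc $|z-1|<1$, in which $\cos(\arg z)>|z|/2$. Hence $g(\omega)=z^\beta h(Tz^{1/a})$ is analytic and bounded by $4^\beta$ on the half-plane. Also $g(1)=h(T)$.

The residues of
$$\frac{2\,\Pi(1)\,g(\omega)}{(\omega^2-1)\,\Pi(\omega)}$$
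at $1,\omega_1,\dots,\omega_L$ sum to $h(T)-\sum_lw_lh(t_l)$. This function is $O(|\omega|^{-2})$ at infinity, and $|\Pi|=1$ on the imaginary axis. Integrate along $\operatorname{Re}\omega=\eta$ and let $\eta\downarrow0$. The sum of the residues has modulus at most

$$\frac{4^\beta\,\Pi(1)}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=4^\beta\,\Pi(1)\le4^\beta e^{-2\sum_l\omega_l}\le4^\beta e^{-L\omega_0}\le\frac\varepsilon4 .$$

For the weights, $\omega_i+\omega_l\le2\omega_0\le 1$ and $|\omega_i-\omega_l|=|i-l|\,\omega_0/(2L)$. Therefore

$$|w_l|\le\frac83\cdot2\omega_l\prod_{i\ne l}\frac{\omega_i+\omega_l}{|\omega_i-\omega_l|}\le\frac83\cdot\frac{(4L)^{L-1}}{(l-1)!\,(L-l)!}.$$

These bounds sum to $\frac83(8L)^{L-1}/(L-1)!\le(8e)^L\le22^L$. ∎

In the next lemma, $c$ is the number of clocks per occurrence. For Algorithm 2, "curve" means the sampling curve of $G$, with each frequency repeated $d$ times.

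**Lemma 2.** *Let $T\ge1$. Suppose that for every frequency vector the curve is $(a,\beta)$-tame and $|h(T)-F(x)|\le\varepsilon/4$. Then the algorithm is a valid scheme for all $n\ge u$, and*

$$\ln M_\varepsilon(F,p)=O\big((\beta+\ln(1/\varepsilon))\,(cT/p)^a\big).$$

**Proof.** At least one of $c$ clocks rings by $t_0=p/c$ with probability $1-e^{-p}$. This is also the probability that an occurrence of a retained element is sampled and kept. So the simulated clocks have the correct law up to time $t_0$.

Two retained elements share a cell with probability at most $1/20$. If none do, then $\widehat N$ equals $\frac nu\sum_vI_vZ_v$. Here $I_v$ indicates that $v$ is retained, and $Z_v$ is the weighted sum in step (c) computed from the clocks of $v$. All these variables are independent.

By Lemma 1, $|Z_v|\le22^L$ and $|\mathbb E Z_v-F(x(v))|\le\varepsilon/2$. Thus $\frac nu\sum_vI_vZ_v$ has bias at most $\varepsilon n/2$ and variance at most $22^{2L}n^2/u\le\varepsilon^2n^2/16$. By Chebyshev's inequality, the algorithm fails with probability at most $1/4+1/20<1/3$. Each sketch has $10cLu^2$ bits, which gives the bound. ∎

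### B. Arbitrary Set Expressions

**Lemma 3.** *Every $F$ satisfies $\tau\le8b^2$ and $b\le(5s)^{4s+1}$.*

**Proof.** *First inequality.* By linear programming duality, some pattern $x$ has a distribution on its critical sets that includes each stream with probability at most $1/\tau$. Draw $C_1,\dots,C_m$ independently from it, with $m=2b$.

Let $O$ consist of the streams lying in at least two of these sets. Define $O_i$ in the same way with $C_i$ omitted. Both include each stream with probability at most $m^2/(2\tau^2)$. Moreover, $O_i$ is independent of $C_i$, and $C_i\cup O=C_i\cup O_i$.

Apply (1) at $x$ and at $x\setminus C_i$. It follows that $C_i\setminus O$ is critical at $x\setminus O$ with probability at least $1-m^2/\tau$. The sets $C_i\setminus O$ are disjoint, so $b\ge m(1-m^2/\tau)$. This gives $\tau\le8b^2$.

*Second inequality.* Let $C_1,\dots,C_b$ be disjoint and critical at $x$. We first make the sets small. Choose a minimal $y\subseteq x$ such that

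$$F(y)=F(x)\qquad\text{and}\qquad F(y\setminus C_i)=F(x\setminus C_i)\ \text{ for all }i.$$

By minimality, every stream of $y$ is critical at $y$ or at some $y\setminus C_i$. Hence $|y|\le s(b+1)\le2sb$. The sets $D_i=y\cap C_i$ are disjoint and critical at $y$, and at least $b/2$ of them have size at most $4s$.

Now delete each stream at rate 1 for time $1/(4s)$, and let $R$ be the deleted set. It includes streams independently with probability $\eta=1-e^{-1/(4s)}\in[\frac1{5s},\frac12]$. From any starting pattern, the value of $F$ changes at rate at most $s$, so it changes at all with probability at most $1/4$. The same holds if some streams are exempt from deletion.

Fix $i$ with $|D_i|\le4s$, and let $R'=R\setminus D_i$. With probability at least $1/2$, deleting $R'$ changes neither $F(y)$ nor $F(y\setminus D_i)$. In that case $D_i$ is critical at $y\setminus R'$. Removing its members one at a time, we find $D'\subset D_i$ such that some stream of $D_i$ is critical at $y\setminus(R'\cup D')$. Given $R'$, the event $R\cap D_i=D'$ has probability at least $\eta^{4s}$.

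The expected number of critical streams at $y\setminus R$ is therefore at least $\frac b4(5s)^{-4s}$. It is also at most $s$. ∎

**Lemma 4.** *Every sampling curve of $F$ satisfies $|h(t)|\le2$ for $|\arg t|\le1/(4\tau)$. In particular, it is $(2\pi\tau,1)$-tame.*

**Proof.** For $S\subseteq y$, define

$$\Delta_SF(y)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(y\setminus R),\qquad V_\ell=\max_y\sum_{S\subseteq y,\ |S|=\ell}|\Delta_SF(y)|.$$

Let $(\alpha_j)$ be the weights at $y$ from the definition of $\tau$. A nonempty $S$ with $\Delta_SF(y)\ne0$ contains a critical set, so $\sum_{j\in S}\alpha_j\ge1$. Also, for $j\in S$,
$$\Delta_SF(y)=\Delta_{S\setminus j}F(y\setminus j)-\Delta_{S\setminus j}F(y).$$
Hence, for $\ell\ge1$,

$$\sum_{|S|=\ell}|\Delta_SF(y)|\le\sum_{j\in y}\alpha_j\sum_{S\ni j,\ |S|=\ell}|\Delta_SF(y)|\le2\tau V_{\ell-1}.$$

Since $V_0\le1$, we obtain $V_\ell\le(2\tau)^\ell$.

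Let $r=|t|>0$, so that $|t-r|\le r/(4\tau)$. For $f_j>0$, define $\delta_j$ by $1-e^{-f_jt}=(1-e^{-f_jr})(1-\delta_j)$. By convexity of the exponential,

$$|\delta_j|=\frac{|e^{f_j(r-t)}-1|}{e^{f_jr}-1}\le\frac{e^{f_jr/(4\tau)}-1}{e^{f_jr}-1}\le\frac1{4\tau}.$$

For real $\delta_j\in[0,1]$, multiplying the presence probabilities by $1-\delta_j$ amounts to deleting each $j\in Y_r$ with probability $\delta_j$. The resulting identity is polynomial in the $\delta_j$, so it also holds for complex values:

$$h(t)=\mathbb E\sum_{S\subseteq Y_r}\Delta_SF(Y_r)\prod_{j\in S}\delta_j .$$

Thus $|h(t)|\le\sum_{\ell\geq0}(2\tau)^\ell(4\tau)^{-\ell}=2$. ∎

### C. Monotone Expressions

Call a monotone expression *$d$-partite* if its streams can be colored with $d$ colors so that no minimal true pattern repeats a color. The next proof uses the convexity argument behind Bochner's tube theorem.

**Lemma 5.** *Let $P$ be a sampling curve of a $d$-partite expression. Let $|\arg t|<\pi/(2d)$, and put $\kappa=\cos(d\arg t)$. Then*

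$$|1-P(t)|\le1\qquad\text{and}\qquad|P(t)|\le\frac4{\kappa^2}\big(1-|1-P(t)|\big). \tag{3}$$

**Proof.** Let $H(t_1,\dots,t_d)$ be the probability that the expression is false when color $j$ is observed at time $t_j$. It is a finite combination of terms $\exp(-\sum_j\lambda_jt_j)$ with all $\lambda_j\ge0$. So it is entire, and it is bounded by some constant when all $\operatorname{Re}t_j\ge0$.

Suppose that all times except $t_j$ are positive reals, and condition on the other colors. Either the expression is already true, or it is false exactly when a certain set of streams of color $j$ is absent. Thus $H$ is an average of terms $0$ and $e^{-\lambda t_j}$. It follows that $|H|\le1$ for $\operatorname{Re}t_j\ge0$.

Let $\Theta$ be the set of $\theta\in[-\frac\pi2,\frac\pi2]^d$ such that $|H(r_1e^{i\theta_1},\dots,r_de^{i\theta_d})|\le1$ for all positive $r_j$. We have shown that $\Theta$ contains $\pm\frac\pi2$ times each unit vector.

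The set $\Theta$ is convex. Indeed, for $\theta,\theta'\in\Theta$, substitute $t_j=r_j\exp(i\theta_j+\zeta(\theta_j'-\theta_j))$. This gives a bounded analytic function on the strip $0\le\operatorname{Im}\zeta\le1$, of modulus at most 1 on both boundary lines. By the three-lines theorem, its modulus is at most 1 inside.

Hence $(\theta,\dots,\theta)\in\Theta$ for $|\theta|\le\pi/(2d)$. This is the first inequality.

For the second, let $Q$ be analytic with $\operatorname{Re}Q\ge0$ in the sector. The map $t\mapsto t^d$ takes the sector to the right half-plane. There, the pseudohyperbolic distance between $t^d$ and $|t|^d$ is $\rho=\tan(d|\arg t|/2)$, and $\frac{1+\rho}{1-\rho}\le\frac2\kappa$. The Harnack and Carathéodory inequalities give

$$\operatorname{Re}Q(t)\ge\tfrac\kappa2\operatorname{Re}Q(|t|),\qquad\text{and}\qquad|Q(t)|\le\tfrac2\kappa\,Q(|t|)\ \text{ if }Q(|t|)\text{ is real}.$$

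Taking $Q=P$ gives $|P(t)|\le\frac2\kappa P(|t|)$. Next take $Q=1-\gamma(1-P)$, where $|\gamma|=1$ and $\gamma(1-P(t))=|1-P(t)|$. This gives $1-|1-P(t)|\ge\frac\kappa2P(|t|)$. The two bounds together prove (3). ∎

### D. Expression Trees

Fix a family of trees with $s(\mathcal F)=s<\infty$ and order $d$. By the definition of the order, there is an $m$ such that no member restricts to $U_{m,d+1}$ or to its complement.

Consider the step from a subtree $X$ to its parent, and let $E$ be the sibling of $X$. Call the step *free* if the parent is $X\cup E$ or $X\setminus E$, where $E$ contains no difference and $s(E)\le d$. Call every other step *costly*.

**Lemma 6.** *In every member of $\mathcal F$, every path from a leaf to the root has at most $J=2s(3s+2m)$ costly steps.*

**Proof.** The siblings along a path use disjoint streams, so they can be restricted independently. By induction, every tree restricts to either constant and to a single stream.

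A suitable constant sibling makes any step *neutral*: it passes $X$ on unchanged, or complements it if the parent is $E\setminus X$. A tree containing a difference also restricts to the complement of a stream. This is because the difference node restricts both to a stream and to the complement of one, and the steps above it can be made neutral.

In each count below, all the other steps are made neutral.

Suppose that $q$ steps have the form $E\setminus X$. Then the tree restricts to $A_q\setminus(A_{q-1}\setminus(\cdots\setminus A_0))$. At the full pattern, $A_i$ is critical for every even $i$. So $q\le2s-1$, and these steps cut the path into at most $2s$ stretches.

Within a stretch, the costly steps are of five kinds. For each kind, we fix the value entering the stretch to a suitable constant and restrict the siblings as shown.

| step | $E$ restricts to | $q$ such steps give, up to complement | bound |
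|---|---|---|---|
| $X\cap E$ | a stream | an intersection of $q$ streams | $q\le s$ |
| $X\cup E$, with a difference in $E$ | a complemented stream | an intersection of $q$ streams | $q\le s$ |
| $X\setminus E$, with a difference in $E$ | a complemented stream | an intersection of $q$ streams | $q\le s$ |
| $X\cup E$, $E$ monotone, $s(E)>d$ | an intersection of $d+1$ streams | $U_{q,d+1}$ | $q<m$ |
| $X\setminus E$, $E$ monotone, $s(E)>d$ | an intersection of $d+1$ streams | $U_{q,d+1}$ | $q<m$ |

The total is at most $2s(3s+2m-2)+2s-1\le J$. ∎

**Lemma 7.** *Every sampling curve of every member of $\mathcal F$ is $(d,\,2\cdot3^J)$-tame.*

**Proof.** A tree $E$ without differences is $s(E)$-partite. To see this, note that $s$ adds at an intersection and takes the maximum at a union. So we give the two children disjoint palettes at an intersection and a common palette at a union. Hence (3) applies to the sibling in every free step.

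Fix $t$ with $|\arg t|<\pi/(2d)$, and put $\kappa=\cos(d\arg t)$ and $K_r=(4/\kappa^2)^{3^r}$. We show by induction on size that a subtree whose paths have at most $r$ costly steps satisfies $|h(t)|\le K_r$. At a leaf, $|h(t)|\le2\le K_0$.

Suppose that the step from some child $X$ to the root of the subtree is free. Let $P$ be the curve of its sibling. By independence, $h=(1-P)h_X+P$ for a union, and $h=(1-P)h_X$ for a difference. In both cases (3) gives

$$|h|\le|1-P|\,K_r+\frac4{\kappa^2}\big(1-|1-P|\big)\le K_r .$$

Otherwise both steps are costly, so the curves $h_1,h_2$ of the children are bounded by $K_{r-1}$. The curve $h$ is $h_1h_2$, $h_1+h_2-h_1h_2$ or $h_1(1-h_2)$. Hence $|h|\le3K_{r-1}^2\le K_r$. ∎

### E. Lower Bounds

In our hard inputs the elements are $1,\dots,n$. Each appears at most once per stream, in increasing order. Only $k$ of the streams vary, and every other stream is empty or contains all elements. For a signed measure $\pi$ on patterns of the varying streams, $\tilde\pi$ denotes its image under sampling.

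**Lemma 8.** *Let $\pi_0,\pi_1$ be distributions on patterns under which each varying stream is present with the same probability, at least $\mu$. Suppose that $|\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F|\ge1/4$ and $\|\tilde\pi_1-\tilde\pi_0\|_1\le\delta$. If a scheme with $S$-bit sketches exists for some $n\ge10^4$, then*

$$n\ge\frac1{4\delta}\qquad\text{and}\qquad S\ge\frac{\mu\,p(1-p)}{4k^2\delta}.$$

*The first bound holds even if the estimator sees the entire samples.*

**Proof.** Draw the $n$ patterns independently from $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$. By Chebyshev's inequality, $|N-\mathbb EN|<n/40$ with probability at least $0.96$. Compare $\widehat N$ with the midpoint of the means under $\pi_0$ and $\pi_1$. This gives a test whose acceptance probability $\phi(\theta)$ satisfies $|\phi(1)-\phi(0)|\ge1/4$. By averaging, we may keep this gap while fixing all randomness except the patterns and the samples of the varying streams.

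Let $g_v(y)$ be the acceptance probability given the patterns of the elements other than $v$, when the sampled pattern of $v$ is set to $y$. Then

$$\phi'(\theta)=\sum_v\mathbb E\sum_y(\tilde\pi_1-\tilde\pi_0)(y)\,g_v(y). \tag{4}$$

So $|\phi'|\le n\delta$, which proves the first bound.

Under the same conditioning, the sketches are independent. Sketch $j$ has one of two laws, according to whether $j\in y$. Let $\sigma_{v,j}$ be the total variation distance between these two laws. It does not depend on the pattern of $v$.

Write $\partial_j$ for the difference in coordinate $j$. Independence gives $|\partial_i\partial_jg_v|\le4\sigma_{v,i}\sigma_{v,j}$ for $i\neq j$. Telescoping twice,

$$g_v(y)=g_v(\emptyset)+\sum_{i\in y}\partial_ig_v(\emptyset)+\sum_{i,j\in y,\ i<j}\partial_i\partial_jg_v\big(\{l\in y:l>j\}\big).$$

The first two terms contribute nothing to (4), because the marginals of $\tilde\pi_0$ and $\tilde\pi_1$ agree. The last term has modulus at most $2k\sum_j\sigma_{v,j}^2$.

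Given all the patterns, sketch $j$ is an $S$-bit function of independent sampling bits. Its mutual informations with these bits therefore sum to at most $S$ nats. If $j\in x(v)$, Pinsker's inequality shows that the term for $v$ is at least $2p(1-p)\sigma_{v,j}^2$. The event $j\in x(v)$ has probability at least $\mu$ and is independent of $\sigma_{v,j}$. Hence

$$\sum_v\mathbb E\,\sigma_{v,j}^2\le\frac S{2\mu\,p(1-p)}.$$

Substituting into (4) gives $|\phi'|\le k^2S\delta/(\mu\,p(1-p))$, which proves the second bound. ∎

**Lemma 9.** *Split the varying streams into $m$ independent blocks. Let each block have law $\nu+(2\lambda-1)\xi$, for a common $\lambda\in[0,1]$, where $\tilde\nu$ has full support. Put $\Phi(\lambda)=\mathbb EF$ and $\chi=\sum_y\tilde\xi(y)^2/\tilde\nu(y)$. Suppose that an integer $L\ge2$ satisfies*

$$\left|\Phi\Big(\frac1{16L^2}\Big)-\Phi(0)\right|\ge\frac13\qquad\text{and}\qquad e\,m\chi\le\frac L4 .$$

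*Then there are two mixtures $\pi_0,\pi_1$ over $\lambda$ with equal marginals, with $|\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F|\ge1/4$, and with $\|\tilde\pi_1-\tilde\pi_0\|_1\le3\cdot2^{-L}$.*

**Proof.** Suppose that a polynomial of degree below $L$ is within $1/8$ of $\Phi$ on $[0,1]$. Its values lie in an interval of length $5/4$. By Markov's inequality for polynomials, its derivative has modulus at most $\frac54L^2$. So it changes by at most $5/64$ between $0$ and $1/(16L^2)$. But it must change by at least $1/3-1/4>5/64$, a contradiction.

By Hahn–Banach duality, some signed measure of norm 1 annihilates all such polynomials and gives $\Phi$ an integral of at least $1/8$. Twice its positive and negative parts are probability measures on $\lambda$. Let $\pi_1,\pi_0$ be the corresponding mixtures. Their means of $F$ differ by at least $1/4$, and their marginals agree because $L\ge2$.

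Under $\tilde\nu$, the function $\psi=\tilde\xi/\tilde\nu$ has mean 0 and variance $\chi$. The density of $\tilde\pi_1-\tilde\pi_0$ relative to $\tilde\nu^{\otimes m}$ is $\sum_{I\subseteq[m]}c_{|I|}\prod_{i\in I}\psi(y_i)$, where $c_j$ is the difference between the two means of $(2\lambda-1)^j$. We have $|c_j|\le2$, and $c_j=0$ for $j<L$. Cauchy–Schwarz and orthogonality give

$$\|\tilde\pi_1-\tilde\pi_0\|_1^2\le4\sum_{j\ge L}\binom mj\chi^j\le4\sum_{j\ge L}\Big(\frac{em\chi}j\Big)^j\le\frac{16}3\,4^{-L}.\qquad∎$$

We can now prove the theorems. To bound $M_\varepsilon$ from below, we apply Lemma 8 with $n=\max(M_\varepsilon,10^4)$.

**Proof of Theorem 1.** Lemma 3 bounds $\tau$. Lemmas 2 and 4, together with (2), give the upper bound.

For the lower bound, put $L=\lfloor((1-p)s/1024)^{1/3}\rfloor$. The claim is trivial if $L<2$. Otherwise, take a pattern $x$ with $s$ critical streams, and fix the other streams as in $x$. Let each critical stream form a block that is absent with probability $\Lambda\lambda$, where $\Lambda=16L^2/s\le1/2$.

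At $\lambda=0$ the pattern is $x$. At $\lambda=1/(16L^2)$, exactly one critical stream is absent with probability $(1-1/s)^{s-1}>1/3$. This is the first hypothesis of Lemma 9. For the second, put $q=p(1-\Lambda/2)$. Then

$$\chi=\frac{(p\Lambda/2)^2}{q(1-q)}\le\frac{\Lambda^2}{3(1-p)},\qquad\text{so}\qquad e\,s\chi\le\frac{256L^4}{(1-p)s}\le\frac L4 .$$

Lemma 8, with $k=s$, $\mu=1/2$ and $\delta=3\cdot2^{-L}$, gives the stated lower bound.

For fixed $p$ and $\varepsilon$, the upper bound is bounded in terms of $s$, and the lower bound tends to infinity with $s$. The dichotomy follows. ∎

**Proof of Theorem 3.** The function $G$ of Algorithm 2 is $d$-partite. By Lemma 5, its curves are bounded by 2 in the sector $|\arg t|<\pi/(2d)$, so they are $(d,1)$-tame. If $F(x)=0$, then $G$ is always 0. If $F(x)=1$, then $G=1$ at time $T$ except with probability $de^{-T}$. Lemma 2, with $c=d$ and $T=\ln(4d/\varepsilon)$, gives the upper bound.

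For the lower bound, take $F=U_{m,d}$ with
$$L=\lfloor(2p)^{-d}/87\rfloor,\qquad m=8\cdot2^dL^2 .$$
Each intersection is a block. Let $\nu$ be uniform on its $2^d$ patterns, and let $\xi(x)=2^{-d}(-1)^{d-|x|}$.

A block is full with probability $2^{1-d}\lambda$. Hence $\Phi(0)=0$ and $\Phi(1/(16L^2))=1-(1-1/m)^m>1/3$.

Sampling gives $\tilde\xi=p^d\xi$, and $\tilde\nu$ includes streams independently with probability $p/2$. Therefore

$$\chi=\Big(\frac p{2-p}\Big)^d\le p^d,\qquad\text{so}\qquad e\,m\chi\le8e(2p)^dL^2\le\frac L4 .$$

Lemma 9 applies. For $d\ge2$ the marginals are $1/2$. For $d=1$ they equal $\mathbb E\lambda$. This is at least $1/(4m)$, because $\Phi(\lambda)\le m\lambda$ and one mixture has $\mathbb E\Phi\ge1/4$. Lemma 8 now gives

$$n\ge\frac{2^L}{12}\qquad\text{and}\qquad S\ge\frac{p(1-p)\,2^L}{48\,m^3d^2}. \tag{5}$$

For $p\le1/4$, the quantities $m$, $d$ and $1/p$ are at most polynomial in $L$. So both bounds are $\exp(\Omega(L))$. ∎

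**Proof of Theorem 2.** By Lemma 3, $\tau$ is bounded on $\mathcal F$, so (2) holds with one constant $T$. Lemmas 7 and 2 then give $\ln M_\varepsilon(\mathcal F,p)=O(p^{-d})$.

If $d\ge2$, some member of $\mathcal F$ restricts to the expression $U_{m,d}$ used above, or to its complement. Lemmas 8 and 9 allow fixed streams and are unaffected by complementation. So both bounds in (5) hold for that member.

If $d=1$, restrict any member to a single stream, and let that stream be the concatenation of the $m$ streams of $U_{m,1}$. An estimator for the member then estimates $U_{m,1}$ from the entire samples. So the bound on $n$ in (5) holds.

In both cases $\ln M_\varepsilon(\mathcal F,p)=\Omega(p^{-d})$. Finally, even with unlimited memory, $n\ge\exp(\Omega(p^{-d}))$ elements are necessary, and $n\ge\exp(O(p^{-d}))$ elements suffice. Solving for $p$ gives the rate $\Theta((\log n)^{-1/d})$. ∎
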